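# Learning Bayes nets with a known skeleton: which cycles can be allowed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choo, Yang, Bhattacharyya and Canonne showed that Bayesian networks of bounded in-degree can be learned properly and efficiently when the skeleton is a known forest. We ask which cycles can be allowed in the skeleton. For bounded-degree networks whose conditional probabilities are bounded away from zero, the obstructions are two graphs on four vertices. If the skeleton has no induced 4-cycle and no induced diamond, then $O((n/\varepsilon)\log n)$ samples and time linear in the data suffice to find a network on that skeleton within KL divergence $\varepsilon$. This needs no faithfulness assumption and no bound on treewidth, and the sample size is optimal up to the logarithm. If either obstruction is permitted, the problem is NP-hard, even for error proportional to $n$. Without positivity, it is NP-hard at every girth.

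## 1 Introduction

In distribution learning, one sees independent samples from an unknown distribution $P$ and must produce a distribution close to it. In high dimension this requires structure, and a common source of structure is a *Bayes net*: a factorization $P(x)=\prod_v K_v(x_v\mid x_{\pi(v)})$, where $\pi(v)$ is the set of parents of $v$ in a directed acyclic graph (DAG). A hypothesis of this form can be sampled and evaluated in linear time, which is a good reason to ask the learner to output one.

Many learning procedures first find the *skeleton*, the undirected graph underlying the DAG, and then orient it. Choo, Yang, Bhattacharyya and Canonne [CYBC24] studied the second step in isolation. When the skeleton is a forest, and the in-degree and alphabet are bounded, they find an orientation with KL error $\varepsilon$ in polynomial time from $\tilde O(n/\varepsilon)$ samples. They also show that $\Omega(n/\varepsilon)$ samples are needed. Their result does not assume faithfulness, so dependencies may be arbitrarily weak or absent.

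Efficient algorithms are also known for chordal skeletons [BGGSV24] and, by score optimization, for skeletons of bounded treewidth [OS13]. All these methods need the skeleton to resemble a tree globally. *Is that necessary? Which cycles make a known skeleton hard to orient?*

**Contributions.** Call a Bayes net *$\alpha$-positive* if every entry of every table $K_v$ is at least $\alpha$. A graph is *weakly geodetic* if any two nonadjacent vertices have at most one common neighbor. Equivalently, it has no induced 4-cycle and no induced *diamond* (a 4-cycle with one chord). Examples include all graphs of girth at least five, their line graphs, and the hexagonal and kagome lattices. The class contains bounded-degree expanders, whose treewidth is linear in $n$.

**Theorem 1.** *Let $H$ be a weakly geodetic graph with $n$ vertices and maximum degree at most $\Delta$. Let $P$ be an $\alpha$-positive Bayes net on an unknown acyclic orientation $G^*$ of $H$ with in-degree at most $d$. Let $0<\varepsilon\le n$ and $0<\delta\le1/2$. There is an algorithm that, given $H$, the parameters, and*
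$$m=\alpha^{-O(\Delta^3)}\cdot\frac n\varepsilon\,\log\frac n\delta$$
*samples from $P$, has the following guarantee. With probability at least $1-\delta$, it outputs an acyclic orientation $\hat G$ of $H$ with in-degree at most $d$ and a Bayes net $\hat Q$ on $\hat G$ with $d_{\rm KL}(P\,\|\,\hat Q)\le\varepsilon$. For fixed $\alpha$ and $\Delta$, it uses $O(mn)$ arithmetic operations.*

The lower bound in [CYBC24, Section 5] uses disjoint three-vertex paths, with tables bounded away from zero when $\varepsilon/n$ is small. The dependence on $n$ and $\varepsilon$ in Theorem 1 is therefore optimal up to the logarithm.

Our second result shows that neither forbidden subgraph can be allowed and that positivity cannot be dropped. Here $P_G$ denotes the Bayes net on $G$ closest to $P$.

**Theorem 2.** *There are absolute constants $\Delta,k,\alpha>0$ such that for every integer $g\ge4$ there is $c>0$ with the following property. Suppose a randomized polynomial-time algorithm is given a graph $H$ of maximum degree at most $\Delta$ and samples from a Bayes net $P$ with skeleton $H$ and alphabet size $k$. Suppose that, with probability at least $2/3$, it finds an acyclic orientation $G$ of $H$ with $d_{\rm KL}(P\,\|\,P_G)\le cn$. Then $\mathsf{NP}=\mathsf{RP}$. This holds under each of the following promises:*

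* *(a) $P$ is $\alpha$-positive, and the cycles of $H$ of length at most $g$ are vertex-disjoint induced 4-cycles.*
* *(b) $P$ is $\alpha$-positive, and the cycles of $H$ of length at most $g$ lie in vertex-disjoint induced diamonds.*
* *(c) $H$ has no cycle of length at most $g$.*

The two theorems give a dichotomy. We call a learner *proper* if its output is a Bayes net on an orientation of the given skeleton.

**Corollary 3.** *Assume $\mathsf{NP}\ne\mathsf{RP}$. Let $\mathcal C$ be a class of graphs defined by forbidding finitely many 2-connected induced subgraphs. Then $\alpha$-positive Bayes nets with a known skeleton in $\mathcal C$ of maximum degree at most $\Delta$ are properly learnable in polynomial time, for all fixed $\alpha$ and $\Delta$, if and only if $\mathcal C$ contains neither the 4-cycle nor the diamond.*

Theorem 1 does not subsume the theorem of [CYBC24], which needs neither positivity nor a bound on out-degree.

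### 1.1 Overview of algorithm

The algorithm of [CYBC24] uses two properties of forests. The parents of a vertex are independent, and leftover edges can be oriented so that each vertex gains at most one parent. Both fail on cycles.

Looking for v-structures in the undirected dependency graph does not work either. Take a noisy Markov chain on a long path and merge its two endpoints into one vertex $v$. The result is a Bayes net on a cycle, with sink $v$. It is also a pairwise Markov field on that cycle, so the two parents of $v$ show no interaction.

We therefore do not try to identify v-structures. For each vertex $v$, we list all orientations near $v$ that pass two tests, and call them *witnesses*. The first test checks that the orientation explains how $P$ changes when one coordinate changes. The second checks that a simulated intervention on a vertex leaves certain of its claimed ancestors unaffected. We then repeatedly delete a vertex that has a witness in which all its remaining neighbors are parents. The reverse of the deletion order gives $\hat G$.

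A sink of what remains of $G^*$ can always be deleted, so the procedure never gets stuck. The difficulty is that the chosen witnesses may disagree with $G^*$ and with each other. A direct induction on deletions could multiply the error by a constant at every step.

We avoid this by running a separate induction inside each maximal clique. If the tests have tolerance $\tau$, this yields a Bayes net $Q$ on $\hat G$ such that $\log(P/Q)$ is a sum of $n$ terms of size $O(\tau)$. A second argument shows that these terms have mean zero to first order. The KL error is then $O(n\tau^2)$, which gives the rate $n/\varepsilon$.

### 1.2 Overview of computational lower bound

Let $u$ and $w$ be noisy copies of a bit $f$, and draw $t$ from the posterior of $f$ given $u,w$. The joint law is symmetric in $t$ and $f$. On the 4-cycle $u-f-w-t-u$, either of $t,f$ can be the sink, but not both. A chord between $t$ and $f$ leaves the same choice. Without positivity, a long cycle of identical bits has the same effect. We use this choice to encode a Boolean variable, and encode clauses by v-structures and non-v-structures.

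### 1.3 Other related work

Near-optimal guarantees for tree-structured distributions appear in [BGPTV23, DP21]. Bhattacharyya, Gayen, George John, Sen and Vinodchandran [BGGSV24] learn Bayes nets of bounded in-degree with a known chordal skeleton, including in the agnostic setting. Such skeletons have bounded treewidth.

For arbitrary local scores, Ordyniak and Szeider [OS13] show that optimizing over the DAGs inside a given undirected graph is polynomial for bounded treewidth and NP-hard for maximum degree four; see also [GK21]. Theorem 1 goes beyond bounded treewidth by using the promise that some orientation fits $P$ exactly.

Abbeel, Koller and Ng [AKN06] learn positive bounded-degree factor graphs, which include the networks of Theorem 1. Their output is a factor graph, which provides neither an orientation nor, in general, an efficient sampler. Finding a Bayes net with few parameters is NP-hard even with an independence oracle [CHM04], and even when one is promised to exist [BCGM24]. Those results concern exact representation and an unknown skeleton.

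Several of our tools are classical:

* Deleting sinks to complete an orientation is due to Dor and Tarsi [DT92].
* Simulating interventions by replacing a factor goes back to Robins [Rob86].
* Our averaging operators are a form of Shachter's arc reversal [Sha86].
* We take differences against a default assignment, as in the Hammersley–Clifford parameterization used in [AKN06].
* Making an unsatisfied clause force a directed cycle follows Verma and Pearl's proof that recognizing moral graphs is NP-complete [VP93].

### 1.4 Outline of paper

Section 2 fixes notation. Section 3 gives the algorithm and proves Theorem 1. Section 4 proves Theorem 2 and Corollary 3, and Section 5 lists open questions. Four proofs from Section 3 are in Appendix A.

## 2 Preliminaries and tools from previous work

### 2.1 Preliminary notions and notation

Variables take values in a finite alphabet $\Sigma$ with a distinguished symbol $0$. We assume $|\Sigma|\ge2$ and $\Delta\ge2$. Positivity implies $|\Sigma|\le1/\alpha$. Logarithms are natural, and expectations are under $P$ unless indicated otherwise.

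The algorithm has a tolerance $\tau>0$. For positive functions, $f\approx f'$ means that $|\log f-\log f'|\le C\tau$ pointwise, where $C$ depends only on $\Delta$. This relation is preserved by products and quotients of boundedly many factors. It is also preserved by sums with nonnegative weights, and in particular by conditional expectations. We say that $f$ is *nearly free of* $x_A$ if $f\approx f'$ for some $f'$ that does not depend on $x_A$.

### 2.2 Probability distribution definitions

A *kernel for $v$* is a nonnegative function that sums to one over $x_v$ for every value of its other arguments. For a DAG $G$, let $P_G=\prod_vP(x_v\mid x_{\pi_G(v)})$. Writing $\mathrm H$ for entropy, we have the standard identities
$$d_{\rm KL}(P\,\|\,P_G)=\sum_v\mathrm H(x_v\mid x_{\pi_G(v)})-\mathrm H(x) \tag{1}$$
and, for any Bayes net $Q=\prod_vQ_v$ on $G$,
$$d_{\rm KL}(P\,\|\,Q)=d_{\rm KL}(P\,\|\,P_G)+\sum_v\mathbb E\,d_{\rm KL}\big(P(x_v\mid x_{\pi_G(v)})\,\|\,Q_v\big). \tag{2}$$
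If $P$ is $\alpha$-positive, then every marginal satisfies $P(x_A)\ge\alpha^{|A|}$.

### 2.3 Graphical notions

In $H=(V,E)$, let $N(v)$ be the set of neighbors of $v$, let $N[v]=N(v)\cup\{v\}$, and let $B(v)$ be the ball of radius two around $v$. A *cell* is a maximal clique with at least two vertices. When a cell $\Gamma$ is fixed, we write $O_i=N(i)\setminus\Gamma$ for $i\in\Gamma$.

**Fact 4.** *In a weakly geodetic graph, every edge lies in exactly one cell. For distinct vertices $i,j$ of a cell, the sets $O_i$ and $O_j$ are disjoint and no edge joins them.*

*Proof.* Any two common neighbors of adjacent vertices $i,j$ must themselves be adjacent. So $i$, $j$ and their common neighbors form the only cell containing the edge $ij$, and $O_i\cap O_j=\emptyset$. An edge from $a\in O_i$ to $b\in O_j$ would give the nonadjacent pair $i,b$ the two common neighbors $a,j$. ∎

## 3 Recovering a good orientation of a weakly geodetic skeleton

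### 3.1 Algorithm

Let $\hat P$ be the empirical distribution. A *local orientation at $v$* is an acyclic orientation $D$, with in-degree at most $d$, of the edges that have an endpoint in $B(v)$. It defines kernels $\hat L_u=\hat P(x_u\mid x_{\pi_D(u)})$ for $u\in B(v)$.

When a cell $\Gamma\ni j$ is fixed, $L_j[y]$ denotes a kernel $L_j$ with the values of the parents of $j$ in $\Gamma$ replaced by the constant tuple $y$.

**Definition (witness).** A local orientation $D$ at $v$ is a *witness at $v$* if it passes both of the following tests.

* **(W1)** For each $u\in N[v]$, the logarithm of $\hat P(x_{B(u)})\big/\prod_{w\in N[u]}\hat L_w$ changes by at most $\tau$ when $x_u$ alone is changed.
* **(W2)** For each cell $\Gamma\ni v$ and each $j\in\Gamma$, let $I=\pi_D(j)\cap\Gamma$ and $Z=I\cup\bigcup_{i\in I}\pi_D(i)$. For all $y\in\Sigma^I$ and all $x_Z$,
$$\Big|\log\mathbb E_{\hat P}\big[\hat L_j[y]/\hat L_j\;\big|\;x_Z\big]\Big|\le\tau .$$

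> **Algorithm 1.** *Input:* skeleton $H$, in-degree bound $d$, tolerance $\tau$, samples.
>
> **Phase 1.** List all witnesses at every vertex.
>
> **Phase 2.** Set $S=V$. While $S\ne\emptyset$, choose any $v\in S$ that has a witness $D_v$ with $N(v)\cap S\subseteq\pi_{D_v}(v)$. Make $N(v)\cap S$ the parent set of $v$ in $\hat G$, and delete $v$ from $S$.
>
> **Phase 3.** Return $\hat G$ and $\hat Q=\prod_v\hat P(x_v\mid x_{\pi_{\hat G}(v)})$.

The algorithm aborts if some $\hat P(x_{B(u)})$ is zero or if no vertex can be chosen. Otherwise, $\hat G$ is an acyclic orientation of $H$ with in-degree at most $d$.

### 3.2 Analysis

**Lemma 5.** *With $m=\alpha^{-O(\Delta^2)}\tau^{-2}\log(n/\delta)$ samples and $\tau\le1$, the following hold with probability at least $1-\delta$.*

1. *Every witness satisfies (W1) and (W2) with $P$ in place of $\hat P$ and $2\tau$ in place of $\tau$.*
2. *The algorithm does not abort.*
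3. *Every kernel of $\hat Q$ is within a factor $e^{\pm\tau}$ of the corresponding kernel of $P_{\hat G}$.*

*Proof.* Put $\eta=\tau/(4\Delta+6)$. Since $|B(u)|\le\Delta^2+1$, the multiplicative Chernoff bound and a union bound give $\hat P(x_{B(u)})/P(x_{B(u)})\in[e^{-\eta},e^\eta]$ for all $u$ and $x$. Each test statistic is computed from the marginal on one such ball, and is then within $\tau$ of its value under $P$. This gives items 1 and 3.

Under $P$, the orientation $G^*$ passes both tests with tolerance zero. For (W1), the factors of $P$ that involve $x_u$ are among the $K_w$ with $w\in N[u]$, and these depend only on $x_{B(u)}$. For (W2), the set $Z\cup\pi(j)$ consists of ancestors of $j$. Given their values, $x_j$ has law $K_j$, so $K_j[y]/K_j$ has mean one.

Thus $G^*$ gives a witness at every vertex, and a sink of $G^*[S]$ is always eligible in Phase 2. ∎

From now on we assume this event, and we compute the kernels of witnesses from $P$. Number the vertices $1,\dots,n$ in order of deletion. An arc $w\to j$ of $G^*$ or of a witness is *reversed* if $w<j$, that is, if $\hat G$ contains $j\to w$.

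**Inside one cell.** Fix a cell $\Gamma$. Its *models* are $G^*$ and the chosen witnesses $D_v$ for $v\in\Gamma$. Each model gives a linear order $\prec$ on $\Gamma$ and kernels $L_j(x_j\mid x_{\prec j},x_{O_j})$. Let $M_j\subseteq O_j$ consist of the vertices that are parents of $j$ in every model, and write $X_j=(x_j,x_{M_j})$.

In the analysis, we update every model whenever a vertex of $\Gamma$ is deleted. When $W\subseteq\Gamma$ remains, a model consists of its order restricted to $W$ and kernels of the above form for $j\in W$. We maintain two properties.

* **(A)** Any two models $L,L'$ satisfy $\prod_{j\in W}L_j/L'_j\approx\prod_{j\in W}f_j(x_j,x_{O_j})$ for some positive functions $f_j$.
* **(B)** Every model satisfies $\mathbb E[L_j[y]/L_j\mid X_{\prec j}]\approx1$ for all $j\in W$ and all values $y$ of $x_{\prec j}$.

**Lemma 6.** *Properties (A) and (B) hold when $W=\Gamma$.*

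Let $w$ be the next vertex of $W$ to be deleted, and let $U=W\setminus\{w\}$. For a given model, split $x_U$ into the variables $x^-$ before $w$ and the variables $x^+$ after $w$. Let $L_j^\circ$ be $L_j$ with $x_{O_j}$ set to $0$. For $j\succ w$, define the averaging operator
$$\mathcal A_{w,j}F=\frac{\sum_{x_w}p_jF}{\sum_{x_w}p_j},\qquad p_j=P(x_w\mid x^-)\prod_{w\prec i\prec j}L_i^\circ .$$
The updated kernels are $\bar L_j=\mathcal A_{w,j}L_j$ for $j\succ w$, and $\bar L_j=L_j$ for $j\prec w$. They acquire no new arguments outside $\Gamma$. Put
$$\phi_{w,j}=L_j^\circ/\bar L_j^\circ,\qquad \Phi=\prod_{j\succ w}\phi_{w,j},\qquad \Lambda=\prod_{j\succ w}\bar L_j^\circ .$$
These are functions of $x_W$. The last product telescopes to $\sum_{x_w}P(x_w\mid x^-)\prod_{j\succ w}L_j^\circ$. So $\Lambda$ is a distribution of $x^+$ given $x^-$, and
$$\sum_{x_w}P(x_w\mid x^-)\,\Phi=1,\qquad\sum_{x^+}\Lambda\,\Phi=1. \tag{3}$$

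By the rule in Phase 2, $w$ is the last vertex of $W$ in the model that comes from $D_w$.

**Lemma 7 (deleting a vertex from a cell).** *Suppose (A) and (B) hold on $W$, and let $L'$ be the current model that comes from $D_w$. For every model $L$:*

1. *$\bar L_j\approx L_j/\phi_{w,j}$ for all $j\succ w$.*
2. *$L_w\Phi/L'_w$ is nearly free of $x_U$.*

*Moreover, the updated models satisfy (A) and (B) on $U$.*

Each application multiplies the constant hidden in $\approx$ by $\Delta^{O(1)}$. A cell has at most $\Delta+1$ vertices and cells are treated separately, so all these constants are $\Delta^{O(\Delta)}$.

**Combining cells.** Every reversed arc $w\to j$ of a model now has an operator $\mathcal A_{w,j}$ and a function $\phi_{w,j}$. Within a cell $\Gamma\ni j$, the operators for $j$ average over variables in $\Gamma\setminus\{j\}$, with weights that depend only on variables in $\Gamma\setminus\{j\}$. They therefore commute with the operators for $j$ from any other cell $\Gamma'\ni j$, and with multiplication by functions of $x_{\Gamma'}$.

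Suppose we apply to an original kernel $L_j$ an initial segment of its operators from each cell. By Lemma 7(1), the result is a kernel $\tilde L_j$ with
$$\tilde L_j\approx L_j\Big/\prod\phi_{w,j}, \tag{4}$$
where the product is over the arcs whose operators were applied.

Let $Q_v$ be the result of applying all its operators to the kernel of $v$ in $D_v$. It depends only on $x_v$ and the neighbors deleted after $v$. Hence $Q=\prod_vQ_v$ is a Bayes net on $\hat G$.

From here on, $\phi_{w,j}$ refers to the model $G^*$ unless stated otherwise. We write $\Phi_{v,\Gamma}$ for the function $\Phi$ of that model at the deletion of $v$ from $\Gamma$.

**Lemma 8.** *For every vertex $v$:*

1. *$Q_v\approx K_v\prod_j\phi_{v,j}\big/\prod_i\phi_{i,v}$, where the products are over the reversed arcs of $G^*$ that leave and enter $v$.*
2. *$\sum_{x_v}Q_v\big/\prod_{\Gamma\in\mathcal B}\Phi_{v,\Gamma}\approx1$ for every set $\mathcal B$ of cells containing $v$.*

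Multiplying item 1 over all $v$ cancels every $\phi$, so $|\log(P/Q)|=O(n\tau)$ pointwise. The next lemma uses item 2 to obtain a quadratic bound in KL divergence.

**Lemma 9.** *There is $C_0=\alpha^{-O(\Delta^3)}$ such that $d_{\rm KL}(P\,\|\,Q)\le C_0\,n\tau^2$ whenever $\tau\le1/C_0$.*

**Proof of Theorem 1.** By (2) and Lemma 9,
$$d_{\rm KL}(P\,\|\,P_{\hat G})\le d_{\rm KL}(P\,\|\,Q)\le C_0n\tau^2 .$$
Apply (2) again with $\hat Q$. Since KL divergence is at most $\chi^2$ divergence, Lemma 5(3) bounds each term of the sum by $(e^\tau-1)^2\le3\tau^2$. So $d_{\rm KL}(P\,\|\,\hat Q)\le(C_0+3)n\tau^2$. Taking $\tau=\sqrt{\varepsilon/n}/(C_0+3)$ in Lemma 5 gives the sample bound.

For fixed $\alpha$ and $\Delta$, tabulating the marginals on all balls takes $O(mn)$ operations. Phases 1 and 3 then take constant time per vertex. So does Phase 2, because deleting a vertex affects the eligibility only of its neighbors. ∎

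## 4 Computational lower bound

We use the following consequence of the PCP theorem [Fei98, Proposition 2.1.2]. Consider 3-CNF formulas in which every clause has three distinct variables and every variable occurs in five clauses. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\gamma$ fraction of the clauses.

A *gadget* is an induced subgraph $J$ of $H$ together with a distribution $P^J$ of one bit per vertex of $J$. To sample $P$, we sample all gadgets independently. The value of a vertex is the tuple of its bits, padded to a fixed length with independent uniform bits. Entropies add over independent components, so (1) gives
$$d_{\rm KL}(P\,\|\,P_G)=\sum_Jd_{\rm KL}\big(P^J\,\|\,P^J_{G[J]}\big). \tag{5}$$

A linear order $\prec$ on $V$ orients each edge toward its later endpoint. The order *fits* $J$ if the corresponding term in (5) is zero. A *noisy copy* of a bit flips it with probability $1/4$. We use three kinds of gadget.

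**Fork$(b;a,a')$.** On a path $a-b-a'$, the bit $b$ is uniform and $a,a'$ are independent noisy copies of it. Then $a,a'$ are dependent, but independent given $b$. An order fits exactly when $b$ is not the last of the three.

**Arrow$(a\to b)$.** On a path $a-b-a'$, where $a'$ is a new leaf, the bits $a,a'$ are independent and uniform, and $b$ is a noisy copy of $a\oplus a'$. Then $a,a'$ are dependent given $b$. An order fits exactly when $b$ is the last of the three.

**Switch$(u,w;t,f)$.** This gadget depends on the promise in Theorem 2.

* Under (a), the graph is the cycle $u-f-w-t-u$. The bit $f$ is uniform, and $u,w$ are independent noisy copies of it. The bit $t$ is a fresh draw from the conditional law of $f$ given $(u,w)$.
* Under (b), we use the same distribution and add the chord $tf$.
* Under (c), we subdivide each edge of the 4-cycle into $g$ edges and give all vertices the same uniform bit.

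**Lemma 10 (key lower bound lemma).** *An order fits a switch if it increases along both sides of the cycle from $f$ to $t$, or along both sides from $t$ to $f$. It does not fit if both $t$ and $f$ come after both $u$ and $w$.*

*Proof.* The direction from $f$ to $t$ follows the way the bits are generated. The other direction follows by symmetry. Under (a) and (b), the symmetry holds because $t$ and $f$ are independent and identically distributed given $(u,w)$.

Now suppose that $t,f$ both come after $u,w$. On each side of the cycle between $t$ and $f$, the earliest vertex is an interior vertex, and it is a source of the oriented gadget. Distinct sources of a Bayes net are independent, but these two bits are correlated. ∎

**Proof of Theorem 2.**

*Construction.* A *wire* from $a$ to $b$ is a path of $g$ edges through new vertices, with an Arrow on each edge pointing toward $b$. An order that fits all these Arrows has $a\prec b$.

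For each variable $z$, create a switch whose vertices $t,f$ represent the literals $z,\neg z$. Call its other two distinguished vertices $u_z,w_z$.

For each clause $\ell_1\vee\ell_2\vee\ell_3$, create vertices $q_1,q_2,q_3,b',b$ with Fork$(b';q_1,q_2)$ and Fork$(b;b',q_3)$. Add a wire from each $q_j$ to the vertex representing $\ell_j$. For each variable $z$ of the clause, add wires from $u_z$ and $w_z$ to $b$.

Finally, put on each edge of $H$ one more gadget, consisting of a uniform bit and a noisy copy of it. Every order fits these gadgets. They ensure that no edge of the skeleton is superfluous.

Degrees and the number of gadgets per vertex are bounded by absolute constants. Hence so is the alphabet size. Under (a) and (b), every gadget is one of finitely many strictly positive distributions, so all tables are bounded below by an absolute constant $\alpha$. A cycle that is not contained in a switch must traverse a whole wire, so its length exceeds $g$. Samples from $P$ can be generated in polynomial time from the formula alone.

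*Completeness.* Given a satisfying assignment, order the vertices in the following groups.

1. The leaves of the Arrows, and the vertex $b'$ of each clause whose first two literals are false.
2. The vertices $q_j$ for which $\ell_j$ is false.
3. The vertices representing false literals, followed by all $u_z,w_z$.
4. All vertices $b$, followed by the remaining vertices $b'$.
5. The vertices $q_j$ for which $\ell_j$ is true.
6. The vertices representing true literals.

Insert the interior vertices of wires and subdivided switch edges in order between their endpoints. Every wire points forward, and every switch fits by Lemma 10.

Consider the forks of a clause. If $\ell_1,\ell_2$ are false, then $b'\prec q_1$, and $b\prec q_3$ because $\ell_3$ is true. Otherwise, $b\prec b'\prec q_j$ for some $j\in\{1,2\}$. In both cases the two forks fit. By (5), $P$ is a Bayes net with skeleton $H$.

*Soundness.* Take any acyclic orientation $G$ and a topological order $\prec$ of it. Call a literal on $z$ *late* if its vertex comes after both $u_z$ and $w_z$. Set $z$ to true exactly when the literal $z$ is late. If the switch of $z$ fits, then at most one of its literals is late, so a late literal is true.

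Suppose the order fits the two forks, nine wires and three switches associated with a clause. The forks give $b\prec q_j$ for some $j$. If $z$ is the variable of $\ell_j$, the wires then give
$$u_z,w_z\prec b\prec q_j\prec\ell_j .$$
So $\ell_j$ is late, and the clause is satisfied.

For fixed $g$ there are finitely many oriented gadget types. Each gadget that does not fit therefore contributes at least some $\kappa>0$ to (5). Each gadget is associated with at most five clauses, so the assignment violates at most $5\,d_{\rm KL}(P\,\|\,P_G)/\kappa$ clauses. Since $n$ is $O(g)$ times the number of clauses, error $cn$ for a small enough $c$ gives an assignment that violates less than a $\gamma$ fraction.

Run the supposed learner for its polynomial time bound, extract the assignment, and accept if it violates less than a $\gamma$ fraction of the clauses. This decides the gap problem with one-sided error, so $\mathsf{NP}=\mathsf{RP}$. ∎

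**Proof of Corollary 3.** The class $\mathcal C$ is closed under induced subgraphs. If it contains neither the 4-cycle nor the diamond, all its members are weakly geodetic and Theorem 1 applies.

Otherwise, use construction (a) or (b), according to which graph $\mathcal C$ contains. Take $g$ at least the number of vertices of every forbidden graph. Any two vertices of a 2-connected graph lie on a common cycle. So a 2-connected induced subgraph of $H$ with at most $g$ vertices lies within one switch, and hence belongs to $\mathcal C$. It follows that $H\in\mathcal C$, and Theorem 2 applies. ∎

## 5 Conclusion and discussion

For positive Bayes nets of bounded degree, a known skeleton can be oriented efficiently, at essentially the sample cost of a forest, whenever nonadjacent vertices share at most one neighbor. Allowing two shared neighbors makes the problem NP-hard. This hardness concerns proper learning only, since the hard distributions are products of small gadgets.

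We do not know whether Theorem 1 holds with only a bound on the in-degree, or whether its logarithmic factor is necessary. We have not optimized the factor $\alpha^{-O(\Delta^3)}$. Our reductions store several bits at each vertex, so the boundary could be different for binary variables.

## A Deferred proofs

Write $\partial_ah(x)=h(x)-h(x')$, where $x'$ is $x$ with $x_a$ set to $0$.

### A.1 Proof of Lemma 6

Property (B) follows by averaging (W2), since the variables in $X_{\prec j}$ are among those in $x_Z$.

For (A), let $h=\sum_{j\in\Gamma}\log(L_j/L'_j)$ and $Y_i=\{i\}\cup O_i$. The sets $Y_i$ are disjoint by Fact 4. We claim that $\partial_a\partial_bh=O(\tau)$ whenever $a\in Y_i$, $b\in Y_j$ and $i\ne j$.

If $a\in O_i$ and $b\in O_j$, no term of $h$ depends on both variables. Otherwise, by symmetry, we may assume $a=i$. Both models satisfy (W1) at $i$, so
$$\partial_i\sum_{u\in N[i]}\log(L_u/L'_u)=O(\tau).$$
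Here $N[i]=\Gamma\cup O_i$. By Fact 4, $b\notin N[u]$ for every $u\in O_i$. Applying $\partial_b$ removes those terms and proves the claim.

Changing the coordinates from $0$ to $x$ one at a time now gives
$$h(x)=h(0)+\sum_{i\in\Gamma}\big(h(x_{Y_i},0)-h(0)\big)+O(\tau),$$
which is (A). ∎

### A.2 Proof of Lemma 7

*A consequence of (A).* Let $i\ne j$ be in $W$ and let $a\in O_j$. In (A), only the factors indexed by $j$ depend on $x_a$, and $f_j$ does not depend on $x_i$. So any two models $L,L''$ satisfy
$$\partial_i\partial_a\log L_j=\partial_i\partial_a\log L''_j+O(\tau). \tag{6}$$
If $a\notin M_j$, then some model has a kernel for $j$ that does not depend on $x_a$, so the left side is $O(\tau)$. It follows that
$$L_j[y]/L_j\approx\text{a function of }X_{\preceq j}. \tag{7}$$

*Item 1.* The kernel $L'_j$ does not depend on $x_w$. By (6), $\partial_w\partial_a\log L_j=O(\tau)$ for all $a\in O_j$. Hence $L_j\approx L_j^\circ\,s$ for some $s$ that does not depend on $x_w$. Applying $\mathcal A_{w,j}$ gives $\bar L_j\approx\bar L_j^\circ\,s$, and item 1 follows.

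The kernel $\bar L_j$ is a convex combination of the functions $L_j[y]$, with weights determined by $x_{\prec j}$. So item 1 and (B) give
$$\mathbb E[1/\phi_{w,j}\mid X_{\prec j}]\approx1\qquad\text{for all }j\succ w. \tag{8}$$
Each $\phi_{w,j}$ depends only on $x_{\preceq j}$. Applying (8) from the last $j$ to the first gives $\mathbb E[1/\Phi\mid X_{\preceq w}]\approx1$.

*Item 2.* In (A) for the pair $L,L'$, set $x_{O_j}=0$ for all $j\in U$, and collect the factors that depend only on $x_U$. This gives
$$L_w\Phi\approx f_w(x_w,x_{O_w})\,\psi(x_U)\,L'_w \tag{9}$$
for some positive function $\psi$. We show that $\psi$ is nearly constant.

For $y=(y^-,y^+)\in\Sigma^U$, put $\theta_y=L_w[y^-]/L_w$. Since $w$ is last in $L'$, substituting (9) into property (B) for $L'_w$ gives
$$\mathbb E\Big[\theta_y\,\frac{\Phi(x_w,y)}{\Phi(x_w,x_U)}\;\Big|\;X_U\Big]\approx\frac{\psi(y)}{\psi(x_U)}. \tag{10}$$
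Take the expectation of (10) given $x^-$. By (7), the product $\theta_y\Phi(x_w,y)$ is approximately a function of $X_{\preceq w}$. So the factor $1/\Phi(x_w,x_U)$ can be integrated out. Defining $\psi_0(x^-)=1/\mathbb E[1/\psi\mid x^-]$, we obtain
$$\mathbb E\big[\theta_y\,\Phi(x_w,y)\mid x^-\big]\approx\psi(y)/\psi_0(x^-). \tag{11}$$

When $x^-=y^-$, we have $\theta_y=1$, and the left side equals $1$ by the first identity in (3). Hence $\psi(y)\approx\psi_0(y^-)$.

For general $x^-$, average (11) over $y^+\sim\Lambda(\cdot\mid y^-)$. By the second identity in (3), the left side becomes $\mathbb E[\theta_y\mid x^-]$, which is $\approx1$ by (B). Hence $\psi_0(y^-)\approx\psi_0(x^-)$ for all $x^-,y^-$. So $\psi$ is nearly constant, and (9) proves item 2.

*Property (A) after the update.* We have $\bar L'_j=L'_j$ for all $j\in U$. By item 1, (A) and (9),
$$\prod_{j\in U}\frac{\bar L_j}{\bar L'_j}\approx\frac{L'_w}{L_w\Phi}\prod_{j\in W}\frac{L_j}{L'_j}\approx\text{const}\cdot\prod_{j\in U}f_j .$$
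Any two models can be compared through $L'$, so (A) holds on $U$. In particular, (7) holds for the updated models.

*Property (B) after the update.* Nothing changes for $j\prec w$. For the other vertices, first put $y^-=x^-$ in (10) and average over $y^+\sim\Lambda(\cdot\mid x^-)$. Since $\psi$ is nearly constant, this gives
$$\mathbb E[1/\Phi\mid X_U]\approx1. \tag{12}$$

Fix $j\succ w$ and a value $y$ of its predecessors in $U$, and let $\vartheta=\bar L_j[y]/\bar L_j$. Let $F$ be the indicator of a value of $(X_i)_{i\in U,\,i\prec j}$. By (7) for the updated models, $\vartheta$ is approximately a function of $(X_i)_{i\in U,\,i\preceq j}$. So (12) gives $\mathbb E[F\vartheta]\approx\mathbb E[F\vartheta/\Phi]$.

Use (8) to remove the factors $1/\phi_{w,i}$ with $i\succ j$, starting from the last. Next, item 1 gives $\vartheta/\phi_{w,j}\approx\bar L_j[y]/L_j$. The numerator is a convex combination of functions $L_j[y']$, so by (B) on $W$ this ratio has mean $\approx1$ given $X_{\prec j}$. Therefore
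$$\mathbb E[F\vartheta]\approx\mathbb E\Big[F\prod_{w\prec i\prec j}1/\phi_{w,i}\Big].$$
By (12) and (8), the same relation holds with $\vartheta$ replaced by $1$. Hence $\mathbb E[F\vartheta]\approx\mathbb E[F]$, which is (B) on $U$. ∎

### A.3 Proof of Lemma 8

For a model of a cell $\Gamma$, with original kernels $L_w$ and functions $\phi^L$, define
$$\Theta^L_{w,\Gamma}=L_w\prod_{j}\phi^L_{w,j}\Big/\prod_{i}\phi^L_{i,w},$$
where the products are over its reversed arcs in $\Gamma$ that leave and enter $w$. By Lemma 7(1), this approximates the function called $L_w\Phi$ at the time $w$ is deleted. By Lemma 7(2), any two models satisfy
$$\Theta^L_{w,\Gamma}\big/\Theta^{L''}_{w,\Gamma}\ \text{ is nearly free of }x_{\Gamma\setminus\{w\}}. \tag{13}$$

Now let $K$ denote the model $G^*$ and $L$ the model $D_v$. Define $\Theta_v^K$ and $\Theta_v^L$ by the same formula, using all cells that contain $v$. Then $\Theta^K_v$ is the right side of item 1. No reversed arc of $D_v$ leaves $v$, so $\Theta_v^L\approx Q_v$ by (4).

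The ratio $r=\Theta_v^K/\Theta_v^L$ is a function of $x_{N[v]}$. For each cell $\Gamma\ni v$, the factors from other cells do not involve $x_{\Gamma\setminus\{v\}}$. So (13) shows that $r$ is nearly free of $x_{N(v)}$. We also have the exact identity
$$\prod_{u\in N[v]}\frac{K_u}{L_u}=r\cdot\prod_{\Gamma\ni v}\ \prod_{w\in\Gamma\setminus\{v\}}\frac{\Theta^K_{w,\Gamma}}{\Theta^L_{w,\Gamma}},$$
because every $\phi$ on the right cancels. The left side is nearly free of $x_v$ by (W1), and the double product is nearly free of $x_v$ by (13). Hence $r\approx\lambda$ for a constant $\lambda$.

Let $\tilde K_v$ be the result of applying all its operators to $K_v$. By (4),
$$\lambda Q_v\approx\tilde K_v\prod_{\Gamma\ni v}\Phi_{v,\Gamma}. \tag{14}$$
For a cell $\Gamma\ni v$, consider averaging over $x^+$ with weights $\Lambda$, both taken from the model $G^*$ at the deletion of $v$. By (3), this turns $\Phi_{v,\Gamma}$ into $1$. It leaves the other factors on the right of (14) unchanged, because $x^+$ consists of children of $v$ in $G^*$ that lie in $\Gamma$. It also maps kernels for $v$ to kernels for $v$, because $\Lambda$ does not involve $x_v$.

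Averaging (14) in this way for every cell in a set $\mathcal B$, and then summing over $x_v$, gives
$$\lambda\approx\sum_{x_v}\tilde K_v\prod_{\Gamma\ni v,\ \Gamma\notin\mathcal B}\Phi_{v,\Gamma}.$$
Taking $\mathcal B$ to be all cells at $v$ shows that $\lambda\approx1$, which proves item 1. For general $\mathcal B$, the same display and (14) prove item 2. ∎

### A.4 Proof of Lemma 9

In this proof, $O(\cdot)$ hides factors $\alpha^{-O(\Delta^3)}$. We take $\tau$ small enough that $f\approx1$ implies $f=1+O(\tau)$.

Let $a_v=\mathbb E\,d_{\rm KL}(P(x_v\mid x_{>v})\,\|\,Q_v)$. By the chain rule,
$$\mathcal D:=d_{\rm KL}(P\,\|\,Q)=\sum_va_v .$$
For any function $h$ of $x_{\ge v}$, Pinsker's and Jensen's inequalities give
$$\Big|\mathbb Eh-\mathbb E\sum_{x_v}Q_vh\Big|\le\|h\|_\infty\sqrt{2a_v}. \tag{15}$$

*Step 1: an exact factorization.* Let $K_j^{(t)}$ be obtained from $K_j$ by applying the operators of all reversed arcs $w\to j$ of $G^*$ with $w\le t$. For $j>t$, it depends only on $x_{>t}$. Let $C(v)$ be the set of heads of the reversed arcs of $G^*$ that leave $v$, and define
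$$\rho_v=\frac{K_v^{(v-1)}}{Q_v}\prod_{j\in C(v)}\frac{K_j^{(v-1)}}{K_j^{(v)}} .$$
This is a function of $x_{\ge v}$, and $\rho_v\approx1$ by (4) and Lemma 8(1). The product $\prod_v\rho_v$ telescopes to $P/Q$. Hence
$$\mathcal D=\sum_v\mathbb E\log\rho_v\le\sum_v\mathbb E[\rho_v-1].$$

Fix $v$ and put $F=\sum_{x_v}Q_v\rho_v-1$. This is a function of $x_{>v}$ with $\|F\|_\infty=O(\tau)$. By (15),
$$\mathbb E[\rho_v-1]=\mathbb EF+O(\tau\sqrt{a_v}). \tag{16}$$

*Step 2: a distribution under which $F$ has mean zero.* Let $\mathcal B$ be the set of cells that meet $C(v)$. Modify the kernels of $P$ by applying only the operators of reversed arcs $w\to j$ that have $w\le v$ and lie in a cell of $\mathcal B$. The result is a Bayes net $R=\prod_jR_j$ on $G^*$, with $R_j=K_j^{(v)}$ for $j\in C(v)$. Then
$$R\cdot(1+F)=\sum_{z\in\Sigma}\Big[K_v^{(v-1)}\prod_{j\in C(v)}K_j^{(v-1)}\Big]_{x_v=z}\ \prod_{j\notin C(v)}R_j .$$
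The summand is a Bayes net on $G^*$ with one extra vertex, a twin of $v$ that takes the value $z$. Its total mass is one, so $\mathbb E_RF=0$.

*Step 3: returning to $P$.* Let $T$ be the set of vertices $w\le v$ that lie in cells of $\mathcal B$, so that $T\subseteq B(v)$. By (4),
$$R\approx P\prod_{w\in T}\omega_w,\qquad\omega_w=\prod_{\Gamma\in\mathcal B,\ \Gamma\ni w}1/\Phi_{w,\Gamma}.$$
Each $\omega_w$ depends only on $x_{\ge w}$. Each $\phi_{w,j}$ is a ratio of two averages of entries of $K_j$, so it lies in $[\alpha,1/\alpha]$. The cells of $\mathcal B$ contain $O(\Delta^3)$ arcs. Every subproduct of the $\omega_w$ is therefore at most $\alpha^{-O(\Delta^3)}$.

Since $\mathbb E_RF=0$ and $\|F\|_\infty=O(\tau)$, we have
$$\mathbb E\Big[F\prod_{w\in T}\omega_w\Big]=O(\tau^2).$$
Remove the factors $\omega_w$ in increasing order of $w$. When $w$ is the smallest remaining index, the integrand is a function of $x_{\ge w}$ of size $O(\tau)$, and only its factor $\omega_w$ depends on $x_w$. By (15), replacing $\omega_w$ with $\sum_{x_w}Q_w\omega_w$ changes the expectation by $O(\tau\sqrt{a_w})$. By Lemma 8(2), replacing that sum with $1$ changes it by $O(\tau^2)$. Thus
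$$|\mathbb EF|=O\Big(\tau^2+\tau\sum_{w\in B(v)}\sqrt{a_w}\Big).$$

*Step 4: summing.* Substitute this into (16) and sum over $v$. Each vertex lies in at most $\Delta^2+1$ balls, so the Cauchy–Schwarz inequality gives
$$\mathcal D\le O\big(n\tau^2+\tau\sqrt{n\mathcal D}\big).$$
Since $Q$ is strictly positive, $\mathcal D$ is finite. Hence $\mathcal D=O(n\tau^2)$. ∎
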